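\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Complexity-based identification and inference for non-ignorable missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a response is missing not at random, its distribution is usually identified through an instrument variable or through a parametric functional form. Liu, Li and Qin showed that a linear logistic missingness model needs no instrument when the respondents' distribution is suitably nonlinear in the covariates. We show that this phenomenon requires neither the logistic link nor linearity. It is enough that the missingness mechanism be less complex than the respondents' distribution. Take any light-tailed respondents' distribution with $d$ continuous covariates, apply an arbitrarily small random exponential tilt of smoothness $r$, and put $q=d/r$. A class of mechanisms with metric entropy $o(\epsilon^{-q})$ is then identifiable with probability one, and this becomes false if $o$ is replaced by $O$. The result covers unknown links and mechanisms in which every covariate interacts with the missing response. For a bounded response, we estimate the mean using the simplest weights that calibrate the covariates at all resolutions. The estimator converges at a polynomial rate for every entropy exponent $p<q$, without knowledge of $p$ or $q$. For $q\le2$ the exponent of this rate is $q/(2+q)-p/(2+p)$, and we prove that it cannot be improved even when the respondents' distribution is known. A companion confidence interval remains valid when identification fails.
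\end{abstract}

\section{Introduction}

Let $Y$ be a response of interest, $\bX$ a vector of fully observed covariates, and $D$ the indicator that $Y$ is observed. The missingness is non-ignorable if the propensity score $\pr(D=1|\bx,y)$ depends on $y$. Without restrictions, the mean of $Y$ cannot then be learned from the data. Indeed, every non-ignorable model has a missing-at-random counterpart that fits equally well (Molenberghs et al., 2008). The basic question is which restrictions restore identifiability.

The most common answer is an instrument, or shadow variable: a covariate that predicts $Y$ but is excluded from the propensity score. See D'Haultf\oe uille (2010), Wang, Shao and Kim (2014), and Shao and Wang (2016). Under such an exclusion restriction, the mean can be estimated nonparametrically (Li, Miao and Tchetgen Tchetgen, 2023). Recent work on weak identification (B\"ucker, 2026) and on goodness of fit (Cheng et al., 2026) also relies on one. In applications, however, there may be no covariate that can credibly be excluded.

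A second answer is functional form. Miao, Ding and Geng (2016) treated normal and normal mixture responses. Liu, Li and Qin (2022) combined a linear logistic propensity score with a parametric model for the respondents. They observed that the log odds of missingness given $\bx$ is then
\begin{equation}\label{llq}
\alpha+\bx^\top\beta+\log \e(e^{\gamma Y}|\bX=\bx,D=1).
\end{equation}
Nonlinearity of the last term can therefore identify $\gamma$ without an instrument. Morikawa and Kim (2021) gave a related criterion for parametric propensity scores, and Li, Qin and Liu (2023) relaxed the model for the respondents. This route appears fragile, because a nonlinear term in the true propensity score would be mistaken for dependence on $Y$. It is natural to ask whether anything remains of it once the propensity score is nonparametric and, if so, how large the model may be.

In this paper we answer both questions. The comparison between linear and nonlinear functions in \eqref{llq} is one case of a comparison between two metric entropies. We consider respondents' distributions that carry a small random perturbation with entropy exponent $q$, and arbitrary classes of missingness mechanisms. Our results are as follows.
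\begin{enumerate}
\item The threshold for identifiability is the boundary between entropy $o(\epsilon^{-q})$ and $O(\epsilon^{-q})$. Below it, the whole joint distribution of $(\bX,Y,D)$ is identified for almost every perturbation. No instrument, link function or parametric response distribution is needed. The mechanism may depend on the perturbation, and it need not be smoother than the perturbation.

\item A single estimator of the mean attains a polynomial rate for all entropy exponents $p<q$. It adapts over any countable list of missingness models and does not fit the respondents' distribution.

\item For $q\le2$ the exponent of this rate is the best possible over models with entropy exponent $p$. For $q>2$ we determine the best exponent up to a factor $1+p/2$.

\item Given a bound on the complexity of the mechanism, we obtain a confidence interval whose coverage does not rely on the perturbation at all.
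\end{enumerate}
To our knowledge, no entropy threshold for identification with non-ignorable missing data, and no rates of this kind, have been given before.

Several ideas come from elsewhere. Comparing entropies to show that a function cannot be built from simpler ones goes back to Vitushkin and Kolmogorov; see Kolmogorov and Tikhomirov (1961). Almost-sure injectivity on small sets is the theme of Hunt and Kaloshin (1999). Andrews (2017) and Chen et al.\ (2014) showed that completeness of an excluded instrument is generic. Escanciano, Jacho-Ch\'avez and Lewbel (2016) used nonlinearity to identify index models without exclusion restrictions. In spatial statistics, Datta and Stein (2025) characterized the estimability of a confounded slope through the relative smoothness of two Gaussian fields. Janzing and Sch\"olkopf (2010) proposed description length as a principle for causal inference. Our estimator combines calibration weighting (Chang and Kott, 2008) with complexity penalization (Barron and Cover, 1991) and multiresolution residual checks (Davies and Kovac, 2001). Our lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999) and Maurey's random sampling argument (Pisier, 1981).

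Section 2 describes the model and gives the identification theorem. Section 3 presents the estimator, the confidence interval and the lower bound. Section 4 discusses limitations. The regularity conditions and all proofs are in the Appendix.

\section{Model and its identifiability}

\subsection{Model set-up}

We observe $n$ independent copies $(\bX_i,D_i,D_iY_i)$ of $(\bX,D,DY)$, where $\bX\in[0,1]^d$. We assume $\pr(D=1|\bx,y)>0$ and describe the mechanism by the odds
\[
\rho(\bx,y)=\frac{\pr(D=0|\bx,y)}{\pr(D=1|\bx,y)} .
\]
The linear logistic model is $\rho=\exp(\alpha+\bx^\top\beta+\gamma y)$. The data are missing at random if $\rho$ does not depend on $y$.

Let $Q$ be the distribution of $(\bX,Y)$ given $D=1$, and let $\eta=\pr(D=1)$. Then
\begin{equation}\label{drm}
\pr(d\bx,dy,D=1)=\eta\,Q(d\bx,dy),\qquad
\pr(d\bx,dy,D=0)=\eta\,\rho(\bx,y)\,Q(d\bx,dy),
\end{equation}
with $\eta=(1+\int\rho\,dQ)^{-1}$. This is the density ratio model of Liu, Li and Qin (2022) with a general ratio. The response mean is $\mu=\eta\int y(1+\rho)\,dQ$.

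Integrating out $y$ in the second equation shows that the observed-data distribution determines, and is determined by, $Q$ and
\[
\bar\rho(\bx)=\e_Q\{\rho(\bX,Y)|\bX=\bx\}.
\]
A \emph{model} is a set $\cR$ of odds functions; $Q$ is left unrestricted. We call $\cR$ \emph{identifiable at $Q$} if, for all $\rho_1,\rho_2\in\cR$, the equality $\bar\rho_1=\bar\rho_2$ implies $\rho_1=\rho_2$, both holding $Q$-almost surely. In that case the observed data determine the whole distribution \eqref{drm}.

Even the linear logistic model is not identifiable at every $Q$. It fails, for example, when the respondents follow a normal linear regression. We therefore ask what happens at a typical $Q$ near an arbitrary baseline distribution $Q_0$.

Fix a smoothness $r>0$, an amplitude $\sigma>0$ and an integer $m>r+1$. Let $B$ be the $d$-fold tensor product of the cardinal B-spline of order $m$, supported on $[0,m]^d$. Put $B_{jk}(\bx)=B(2^j\bx-k)$ for $j\ge0$ and $k\in\cK_j=\{1-m,\ldots,2^j-1\}^d$. Define
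\begin{equation}\label{tilt}
\theta(\bx)=\sigma\sum_{j\ge0}2^{-jr}\sum_{k\in\cK_j}\xi_{jk}B_{jk}(\bx),\qquad
Q_\theta(d\bx,dy)\propto e^{\theta(\bx)y}\,Q_0(d\bx,dy),
\end{equation}
where the $\xi_{jk}$ are independent and uniform on $[-1,1]$. ``Almost every $\theta$'' refers to this distribution. ``Every $\theta$'' refers to the set $\Theta$ of all such series with coefficients in $[-1,1]$.

The function $\theta$ satisfies $|\theta|\le\bar\sigma=\sigma/(1-2^{-r})$. It belongs to the H\"older space $C^{s}$ for all $s<r$, and to $C^r$ when $r$ is not an integer. The perturbation can thus be as small and as smooth as we wish. If $Q_0$ is a normal regression with unit variance, the tilt adds $\theta$ to the regression function. For a binary response, it adds $\theta$ to the logit. The complexity of the perturbation is measured by
\[
q=d/r .
\]

\subsection{Model identifiability}

Write $\|\cdot\|$ for the norm of $L^2(Q_0)$. Let $H(\epsilon,\cF)$ be the logarithm of the smallest number of balls of radius $\epsilon$, centred in $\cF$, that cover $\cF$. We call a set of functions \emph{$q$-simple} if it is a countable union of sets $\cF$, each of which satisfies
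\begin{equation}\label{simple}
\sup_{f\in\cF}|f(\bx,y)|\le Ae^{A|y|}\ \text{ for some }A,
\qquad H(\epsilon,\cF)=o(\epsilon^{-q})\ \text{ as }\epsilon\to0 .
\end{equation}
A countable union of $q$-simple sets is $q$-simple.

The conditional expectation given $\bX$ always has a large null space among functions of $(\bX,Y)$. The next result says that this null space typically contains no simple function. We write $\e_\theta$ for expectation under $Q_\theta$.

\begin{proposition}\label{complete}
Assume Condition A1 in Appendix 1, and let $\cF$ be $q$-simple. For almost every $\theta$, every $\Delta\in\cF$ with $\e_\theta\{\Delta(\bX,Y)|\bX\}=0$ vanishes $Q_\theta$-almost surely.
\end{proposition}

\begin{theorem}\label{ident}
Assume Condition A1.
\begin{enumerate}
\item[(a)] A $q$-simple model is identifiable at $Q_\theta$ for almost every $\theta$.
\item[(b)] Suppose $Y$ is not almost surely a function of $\bX$ under $Q_0$. There is a model $\cR$ that satisfies the envelope condition in \eqref{simple} and $H(\epsilon,\cR)=O(\epsilon^{-q})$, and in which $\mu$ is not identifiable at $Q_\theta$ for any $\theta$.
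\end{enumerate}
\end{theorem}

The exceptional set in (a) is the same for all $\rho\in\cR$. Hence the true mechanism may depend on $\theta$ in any way, provided that it stays in $\cR$. The competing explanations of the data need not be typical in any sense, because $Q$ is observed.

\begin{corollary}\label{models}
Assume Condition A1. For almost every $\theta$, the union of the following models is identifiable at $Q_\theta$.
\begin{enumerate}
\item[(a)] All $\rho=\exp\{g(\bx)+\gamma y\}$ with $\gamma\in\mathbb R$ and $g\in C^s([0,1]^d)$ for some $s>r$.
\item[(b)] When $Y$ is bounded, all $\rho\ge0$ that are finite compositions of functions each of which has $t$ arguments and is locally $C^s$, with $s\ge1$ and $t/s<d/r$. The pair $(t,s)$ may differ between components, and the pattern of composition is unrestricted.
\end{enumerate}
\end{corollary}

We make four observations.
\begin{description}
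\item[(I)] Let $Q_0$ be a normal linear regression with unit variance. Part (a) shows that almost every tilt removes the non-identifiability, even when $\bx^\top\beta$ is replaced by an unknown function of all covariates. The condition $s>r$ is exact. For non-integer $r$, the odds $e^y$ cannot be distinguished from the ignorable odds $\exp\{\e_\theta(Y|\bx)+1/2\}$, whose logarithm is in $C^r$.

\item[(II)] Let $r=2$ and $d\ge3$. Part (b) covers
\[
\rho(\bx,y)=G\{g_1(x_1,y)+\cdots+g_d(x_d,y)\},
\]
where $G,g_1,\ldots,g_d$ are unknown $C^2$ functions. The link is unknown, and every covariate modifies the effect of $y$, so none is an instrument. The mechanism is no smoother than the perturbation. It is identified because its components have fewer arguments.

\item[(III)] The missing-at-random counterpart of $\rho$ is $\bar\rho$. If the mechanism is simple and truly non-ignorable, then for almost every $\theta$ this counterpart falls outside any $q$-simple model fixed in advance. It fits the data only by reproducing the complexity of the respondents' distribution.

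\item[(IV)] The perturbation may instead be placed on the population. Suppose that $(\bX,Y)$ has distribution $Q_\theta$, and that $\cR$ is a $q$-simple set of bounded functions. Let $\rho_1\in\cR$ be the truth, and suppose that $\rho_2\in\cR$ explains the same observed data with some other population. That population has density $(1+\rho_2)/(1+\rho_1)$ relative to $Q_\theta$ and the same covariate distribution. Hence $\e_\theta\{(\rho_2-\rho_1)/(1+\rho_1)|\bX\}=0$. These ratios form a $q$-simple set, so Proposition \ref{complete} gives $\rho_1=\rho_2$ for almost every $\theta$.
\end{description}

\section{Minimum-complexity inference}

\subsection{Multiresolution calibration}

In this section the response and the odds are bounded, as in Condition A2. Let $\cG$ be a countable dictionary of candidate odds functions, with code lengths $\ell(g)\ge1$ such that $\sum_{g\in\cG}e^{-\ell(g)}\le1$.

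Let $\cD_j$ be the partition of $[0,1]^d$ into $M_j=2^{jd}$ dyadic cubes. For $I\in\cD_j$ put
\[
\hat a_I(g)=\frac1n\sum_{i=1}^n 1(\bX_i\in I)\{D_i\,g(\bX_i,Y_i)-(1-D_i)\}.
\]
This compares the weighted number of respondents in $I$ with the number of nonrespondents in $I$. By \eqref{drm}, it has mean zero when $g=\rho$. We count the cubes in which calibration visibly fails:
\[
N_j(g)=\#\{I\in\cD_j:|\hat a_I(g)|>\lambda_j\},\qquad \lambda_j=\frac{\log n}{\sqrt{nM_j}} .
\]
Our criterion is
\[
T(g)=\ell(g)+\max\{N_j(g):M_j\le n/\log^2n\}.
\]
A minimizer $\hat\rho$ of $T$ exists, because only finitely many $g$ have code length below any given bound.

\subsection{Estimation of the response mean}

We estimate $\mu$ by $\hat\mu=\hat\mu(\hat\rho)$, where
\[
\hat\mu(g)=\frac1n\sum_{i=1}^nD_iY_i\{1+g(\bX_i,Y_i)\}.
\]
The estimator does not involve $r$, $m$, $\sigma$ or $\theta$. Its accuracy is governed by two quantities:
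\[
K_n(\rho)=\min_{g\in\cG}\{\ell(g)+n\|g-\rho\|^2\},\qquad M_*=n^{q/(2+q)} .
\]
The first is $n$ times the index of resolvability of Barron and Cover (1991), and acts as the effective number of parameters in the mechanism. The second is the number of features of $\theta$ that can be resolved from $n$ observations.

For $K\ge1$, let $\mathcal I_K$ be the smallest interval containing every point within $2(\log n)\sqrt{K/n}$ of some $\hat\mu(g)$ with $T(g)\le3K$.

\begin{theorem}\label{upper}
Assume Conditions A1 and A2, let $Q=Q_\theta$, and fix $\zeta>0$. Put $\kappa=\min(1,1/2+1/q)$. There are constants $C$ and $n_0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\theta$, all $n\ge n_0$, all $\rho$ and all $K\ge K_n(\rho)$, we have $\pr(\mu\in\mathcal I_K)\ge1-1/n$.
\item[(b)] For almost every $\theta$ there is $n_1(\theta)$ such that, for all $n\ge n_1(\theta)$, all $\rho$ and all $K\ge\max\{K_n(\rho),n^\zeta\}$, with probability at least $1-1/n$,
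\[
|\hat\mu-\mu|+\mathrm{length}(\mathcal I_K)\le C\,(K/M_*)^{\kappa}\log^2n .
\]
\end{enumerate}
\end{theorem}

Now let $\cR_1,\cR_2,\ldots$ be any list of models with values in $[0,\Lambda]$, where $\Lambda$ is the bound in Condition A2. Suppose $H(\epsilon,\cR_i)=O(\epsilon^{-p_i})$ with $p_i>0$. Take for $\cG$ the union over $i,k\ge1$ of minimal $2^{-k}$-nets of $\cR_i$. Give each member of such a net the code length $H(2^{-k},\cR_i)+i+k$, keeping the smallest if there are several.

\begin{corollary}\label{rate}
Assume Conditions A1 and A2, and use this dictionary. For almost every $\theta$ and every $i$ with $p=p_i<q$,
\[
\sup_{\rho\in\cR_i}\e|\hat\mu-\mu|=O(n^{-a(p,q)}\log^2n),\qquad
a(p,q)=\frac{q-p}{(2+p)\max(q,\,1+q/2)} .
\]
\end{corollary}

When the entropy bounds hold in the supremum norm, as for the models in Corollary \ref{models}, nets in that norm may be used. The dictionary then does not depend on $Q_0$.

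For example, let $d=4$ and $r=2$, and suppose that $\rho=G\{\sum_jg_j(x_j)+h(y)\}$ with all components unknown and bounded in $C^2$. Then $p=1/2$ and $q=2$, so the error is $O(n^{-3/10}\log^2n)$. For parametric or infinitely smooth mechanisms, $p$ can be taken arbitrarily small. If $q\ge2$, the exponent then approaches $1/2$.

\subsection{Minimax optimality}

For $q\le2$ we have
\[
a(p,q)=\frac{q}{2+q}-\frac{p}{2+p}.
\]
The error is thus the ratio of the effective dimensions of the mechanism and of the perturbation. The next theorem shows that this is unavoidable. Define $a^*(p,q)=a(p,q)$ for $q\le2$, and $a^*(p,q)=(q-p)/(2q)$ for $q>2$.

\begin{theorem}\label{lower}
Let $Q_0$ be uniform on $[0,1]^d\times\{0,1\}$, and let $0<p<q$. For each $a>a^*(p,q)$ there is a model $\cR$, with values in $[1/2,2]$ and $H(\epsilon,\cR)=O(\epsilon^{-p})$, such that for every $\theta$,
\[
n^{a}\inf_{\tilde\mu}\sup_{\rho\in\cR}\e|\tilde\mu-\mu|\to\infty .
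\]
Here $Q=Q_\theta$, and the infimum is over all estimators, including those that use $\theta$ and $\cR$.
\end{theorem}

For $q\le2$, Corollary \ref{rate} and Theorem \ref{lower} therefore give the exact worst-case exponent. Since the lower bound allows $\theta$ to be known, even a perfect model for the respondents cannot improve it. For $q>2$, the best exponent lies between $(1-p/q)/(2+p)$ and $(1-p/q)/2$. In both cases it tends to zero as $p$ approaches the identification threshold $q$.

\subsection{Model checking}

Two assumptions drive these results: that $\rho$ is simple and that $Q$ is typical. The second concerns an observable distribution, and coverage does not depend on it. Taking $\theta=0$ in Theorem \ref{upper}(a) shows that $\mathcal I_K$ is valid for every respondents' distribution with a bounded covariate density and a bounded response. An atypical $Q$ can make the interval long, but it cannot cause undercoverage.

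The first assumption can be refuted. The proof of Theorem \ref{upper} shows that $\min_gT(g)\le3K_n(\rho)$ with probability at least $1-1/n$, so a large minimum rules out every simple mechanism. It cannot be confirmed, since a complex mechanism can always reproduce the fit of a simple one. Reporting $\mathcal I_K$ over a range of $K$ gives a sensitivity analysis with a single parameter.

\section{Discussion}

Identification without an instrument extends far beyond the linear logistic model, up to an exact entropy threshold. It still rests on a substantive assumption, namely that the decision to respond is a simpler function of $(\bx,y)$ than the respondents' distribution is of $\bx$. Discrete covariates can be handled by stratification, but they do not count towards $d$.

Three questions remain open. We have not determined the exact exponent for $q>2$. Theorem \ref{lower} concerns the least favourable model of a given entropy, and particular models may allow faster rates. Finally, minimizing $T$ over a large dictionary is a combinatorial problem, and we do not know whether a computationally efficient procedure attains the same rate.

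\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: Regularity conditions}

\begin{enumerate}
\item[(A1)] Under $Q_0$, the covariate $\bX$ has a density on $[0,1]^d$ bounded by a constant $\Lambda\ge1$, and $\sup_{\bx}\e_0(e^{t|Y|}|\bX=\bx)<\infty$ for all $t>0$.
\item[(A2)] $|Y|\le1$, and $\rho$ and all $g\in\cG$ take values in $[0,\Lambda]$.
\end{enumerate}
No smoothness of $Q_0$ and no lower bound on the covariate density are required. Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $j$, $\theta$ or $\rho$.

\section*{Appendix 2: Preparation for proving Theorems 1 and 2}

We use the following standard facts about B-splines (Chui, 1992). On $[0,1]^d$, we have $B_{jk}\ge0$ and $\sum_{k\in\cK_j}B_{jk}=1$. Moreover,
\begin{equation}\label{refine}
B_{jk}=\sum_{l\in\cK_{j+1}}\tau_{l-2k}B_{j+1,l},
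\end{equation}
where $\tau\ge0$ has $(m+1)^d$ nonzero entries and $\sum_{k\in\mathbb Z^d}\tau_{l-2k}=1$ for each $l$. Up to a null set, the support of $B_{jk}$ in $[0,1]^d$ is a union $S_{jk}$ of at most $m^d$ cubes of $\cD_j$. Note that $|\cK_j|\le m^dM_j$ and $2^{-jr}=M_j^{-1/q}$.

Let $\nu_\theta(d\bx,dy)=e^{\theta(\bx)y}Q_0(d\bx,dy)$, and define
\[
a_I(g)=\int 1(\bx\in I)\,g\,d\nu_\theta,\qquad
b_{jk}(g)=\int B_{jk}(\bx)\,y\,g\,d\nu_\theta .
\]
When $g$ is a difference of two odds functions, $a_I(g)$ is visible in the data, while $b_{jk}(g)$ is a local contribution to the difference of the two means. The key lemma says that a simple $g$ cannot have many large $b_{jk}$ without having many large $a_I$.

\begin{lemma}\label{key}
Assume Condition A1. Let $\cG'$ be a countable set of functions with a common envelope $Ae^{A|y|}$ and with $\sum_{g\in\cG'}e^{-\ell(g)}\le1$. Let $L\ge1$ be an integer. There are constants $c_1,C_1$ such that, for almost every $\theta$, there is $W=W(\theta)<\infty$ for which
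\begin{multline*}
\#\{k\in\cK_j:|b_{jk}(g)|>t/M_j\}\\
\le C\Big[\#\{I\in\cD_j:|a_I(g)|>c_1tM_j^{-1-1/q}\}+\ell(g)+j+W\Big]
\end{multline*}
holds for all $g\in\cG'$, all $j\ge0$ and all $t\ge C_1M_j^{-L/q}$.
\end{lemma}

\begin{proof}
Fix $g$, $j$ and $t$. Split $\cK_j$ into $m^d$ classes according to $k$ modulo $m$. Within a class, the sets $S_{jk}$ are disjoint. Fix one class, and condition on all coefficients of $\theta$ other than the $\xi_{jk}$ in that class.

For $k$ in the class, the integral $\int1(\bx\in S_{jk})g\,d\nu_\theta$ is then a function $A_k(\xi_{jk})$ of a single coefficient. Differentiating under the integral and using Condition A1 gives
\[
A_k'(\xi_{jk})=\sigma M_j^{-1/q}\,b_{jk}(g),\qquad
\sup_{[-1,1]}|A_k^{(L+1)}|\le CM_j^{-1-(L+1)/q}.
\]
Put $s=\sigma tM_j^{-1-1/q}$, and call $k$ \emph{active} if $\sup_{[-1,1]}|A_k'|>s$. Whether $k$ is active is determined by the conditioning variables. Every $k$ with $|b_{jk}(g)|>t/M_j$ is active.

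We recall two inequalities for a polynomial $P$ of degree at most $L$ on $[-1,1]$ (Borwein and Erd\'elyi, 1995, Section 5.1). Markov's inequality states that $\sup|P'|\le L^2\sup|P|$. Remez's inequality implies that $\sup|P|\le8^L\sup_E|P|$ for every $E\subset[-1,1]$ of Lebesgue measure at least one. With $c_L=8^{-L}L^{-2}/2$, they show that
\[
|P|\ge c_L\sup|P'|\quad\text{on at least half of }[-1,1].
\]

Let $P_k$ be the Taylor polynomial of $A_k$ of degree $L$ at zero. If $C_1$ is large enough, the condition on $t$ ensures that $|A_k-P_k|$ and $|A_k'-P_k'|$ are at most $c_Ls/4$ on $[-1,1]$. For active $k$ we thus have $\sup|P_k'|\ge s/2$. Consequently,
\begin{equation}\label{half}
|A_k(\xi_{jk})|\ge c_Ls/4
\end{equation}
with conditional probability at least $1/2$, independently over active $k$. When \eqref{half} holds, some cube $I\subset S_{jk}$ of $\cD_j$ has $|a_I(g)|\ge c_Ls/(4m^d)$. Distinct $k$ give distinct cubes.

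Let $N$ be the number of active $k$, and let $N'$ be the number of these that satisfy \eqref{half}. Conditionally,
\[
\e\exp(N/4-N')\le\{e^{1/4}(1+e^{-1})/2\}^N\le1 .
\]
Hence $\pr(N>4N'+4x)\le e^{-x}$ for all $x>0$.

Apply this to every class, every $g$ and $j$, and every $t=2^iC_1M_j^{-L/q}$ with $i=0,1,\ldots$, taking
\[
x=\ell(g)+j+i+2+d\log m+z .
\]
The total probability of failure is at most $e^{-z}$. Almost surely, therefore, all these bounds hold for some finite $z$. Since $|b_{jk}(g)|\le C/M_j$, only $i\le C(j+1)$ need be considered. Summing over the classes proves the claim for $t$ on the grid. Rounding a general $t$ down to the grid changes $c_1$ by a factor of two.
\end{proof}

We shall also use a consequence of the Cauchy--Schwarz inequality and Condition A1. For each fixed integer $l\ge0$ and every $f\in L^2(Q_0)$,
\begin{equation}\label{cs}
\sum_{I\in\cD_j}a_I(y^lf)^2\le C\|f\|^2/M_j,\qquad
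\sum_{k\in\cK_j}|b_{jk}(y^lf)|\le C\|f\| .
\end{equation}

\section*{Appendix 3: Proofs of Proposition 1, Theorem 1 and Corollary 1}

\subsection*{Proof of Proposition \ref{complete}}

It suffices to treat a single set $\cF$ satisfying \eqref{simple}. Choose $\omega_j\to0$ so slowly that $\epsilon_j=\omega_jM_j^{-1/q}$ satisfies $H(\epsilon_j,\cF)=o(M_j)$. Let $\cF_j\subset\cF$ be a minimal $\epsilon_j$-net. For each integer $l\ge0$, apply Lemma \ref{key} with $L=1$ to the functions $y^lg$, $g\in\bigcup_j\cF_j$. Use the code length $H(\epsilon_j,\cF)+j+1$ for $g\in\cF_j$. Fix a $\theta$ for which the conclusion holds for all $l$.

Let $\Delta\in\cF$. We claim that
\begin{equation}\label{step}
\e_\theta(Y^l\Delta|\bX)=0\quad\Longrightarrow\quad\e_\theta(Y^{l+1}\Delta|\bX)=0 .
\end{equation}
Take $g_j\in\cF_j$ with $\|g_j-\Delta\|\le\epsilon_j$. The hypothesis gives $a_I(y^lg_j)=a_I\{y^l(g_j-\Delta)\}$. By \eqref{cs}, for each fixed $t>0$,
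\[
\#\{I\in\cD_j:|a_I(y^lg_j)|>c_1tM_j^{-1-1/q}\}\le C\omega_j^2M_j/t^2=o(M_j).
\]
Lemma \ref{key} then shows that only $o(M_j)$ indices $k$ have $|b_{jk}(y^lg_j)|>t/M_j$. Each of them contributes at most $C/M_j$, so
\[
\sum_k|b_{jk}(y^lg_j)|\le m^dt+o(1).
\]
Since $t$ is arbitrary, the second inequality in \eqref{cs} yields $\sum_k|b_{jk}(y^l\Delta)|\to0$.

Let $\phi$ be continuous on $[0,1]^d$, and choose points $\bx_{jk}\in S_{jk}$. Then $\sum_k\phi(\bx_{jk})B_{jk}\to\phi$ uniformly. Hence
\[
\int\phi(\bx)y^{l+1}\Delta\,d\nu_\theta=\lim_{j\to\infty}\sum_k\phi(\bx_{jk})b_{jk}(y^l\Delta)=0,
\]
which proves \eqref{step}.

Now suppose $\e_\theta(\Delta|\bX)=0$. By induction, for almost every $\bx$ all moments of the signed measure $\Delta(\bx,y)Q_\theta(dy|\bx)$ vanish. By Condition A1 and the envelope bound, its Fourier transform is entire, and so it is identically zero. Thus $\Delta=0$ almost surely. \qed

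\subsection*{Proof of Theorem \ref{ident}}

If $\cF_1$ and $\cF_2$ satisfy \eqref{simple}, then so does $\cF_1-\cF_2$, because
\[
H(\epsilon,\cF_1-\cF_2)\le H(\epsilon/2,\cF_1)+H(\epsilon/2,\cF_2).
\]
Hence $\cR-\cR$ is $q$-simple, and Part (a) follows from Proposition \ref{complete}.

For Part (b), define
\[
\psi(\bx,t)=\frac{\e_0\{e^{(t+1)Y}|\bX=\bx\}}{\e_0(e^{tY}|\bX=\bx)},\qquad
\cR=\{e^y\}\cup\{\psi(\bx,\theta(\bx)):\theta\in\Theta\}.
\]
By Condition A1 and Jensen's inequality, $\psi$ is bounded and Lipschitz in $t\in[-\bar\sigma,\bar\sigma]$, uniformly in $\bx$. It is therefore enough to bound the entropy of $\Theta$ in the supremum norm.

Discard the levels above $J$ in \eqref{tilt}, and round the coefficients at level $j\le J$ to a grid of mesh $2^{-(J-j)(r+1)}$. The resulting error is $O(2^{-Jr})$. The logarithm of the number of rounded series is at most $C\sum_{j\le J}2^{jd}(J-j+1)\le C2^{Jd}$. Thus $H(\epsilon,\cR)=O(\epsilon^{-q})$.

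At $Q_\theta$, the odds $e^y$ and $\psi(\bx,\theta(\bx))$ have the same $\bar\rho$. Their means differ by $\eta\,\e_\theta\{\mathrm{cov}_\theta(Y,e^Y|\bX)\}$, which is positive. \qed

\subsection*{Proof of Corollary \ref{models}}

A ball of $C^s$ on a $t$-dimensional cube has entropy $O(\epsilon^{-t/s})$ in the supremum norm (Kolmogorov and Tikhomirov, 1961). We may restrict attention to rational $s$.

In (a), fix $s$ and bounds on $|\gamma|$ and on the norm of $g$. The map $(g,\gamma)\mapsto\rho$ is then Lipschitz into $L^2(Q_0)$, which gives entropy $O(\epsilon^{-d/s})$.

In (b), fix the pattern of composition, the pairs $(t,s)$, and bounds on the domains and norms of the components. All components are Lipschitz, so approximating each within $\epsilon$ approximates the composition within $C\epsilon$. The entropy is therefore $O(\epsilon^{-\max t/s})$.

In both cases countably many choices exhaust the model. The union is $q$-simple, and Theorem \ref{ident}(a) applies. \qed

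\section*{Appendix 4: Proofs of Theorem 2 and Corollary 2}

Put $w=\eta/\int d\nu_\theta$. Condition A2 gives $c\le w\le C$, and $\pr(\bX\in I)\le C/M_j$ for $I\in\cD_j$. By \eqref{drm},
\begin{equation}\label{means}
\e\hat a_I(g)=w\,a_I(g-\rho),\qquad
\e\hat\mu(g)-\mu=w\int y(g-\rho)\,d\nu_\theta .
\end{equation}

\begin{lemma}\label{noise}
For $n\ge n_0$, with probability at least $1-1/n$, the following hold for all $g\in\cG$ and all $j$ with $M_j\le n/\log^2n$:
\begin{gather*}
\#\{I\in\cD_j:|\hat a_I(g)-\e\hat a_I(g)|>\lambda_j/2\}\le\ell(g),\\
|\hat\mu(g)-\e\hat\mu(g)|\le(\log n)\sqrt{\ell(g)/n}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $N=\lceil\ell(g)\rceil$. If the first inequality fails, there are $N$ distinct cubes and $N$ signs such that the signed sum of the corresponding deviations exceeds $N\lambda_j/2$. There are at most $(2n)^N$ choices of cubes and signs.

For a fixed choice, the sum is an average of $n$ independent centred variables. As the cubes are disjoint, these variables are bounded by $C$ and have variance at most $CN/M_j$. Since $\lambda_j\le1/M_j$, Bernstein's inequality bounds the probability by
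\[
\exp(-cnM_jN\lambda_j^2)=\exp(-cN\log^2n).
\]
By Hoeffding's inequality, the second bound fails with probability at most $2\exp\{-c\,\ell(g)\log^2n\}$. Now sum over $g$ and $j$, using $\ell(g)\ge1$ and $\sum_ge^{-\ell(g)}\le1$.
\end{proof}

We work on the event in Lemma \ref{noise}. Choose $g^*\in\cG$ with $\ell(g^*)+n\|g^*-\rho\|^2\le K$.

\subsection*{Proof of Theorem \ref{upper}(a)}

By \eqref{cs} and \eqref{means}, for large $n$,
\begin{equation}\label{star}
\#\{I\in\cD_j:|\e\hat a_I(g^*)|>\lambda_j/2\}\le\frac{CK}{nM_j\lambda_j^2}=\frac{CK}{\log^2n}\le K .
\end{equation}
Together with Lemma \ref{noise}, this gives $N_j(g^*)\le2K$, and hence $T(g^*)\le3K$. Moreover,
\[
|\hat\mu(g^*)-\mu|\le(\log n+C)\sqrt{K/n}.
\]
Thus $\mu\in\mathcal I_K$ for large $n$. \qed

\subsection*{Proof of Theorem \ref{upper}(b)}

We have $T(\hat\rho)\le T(g^*)\le3K$. Since $\sqrt n=M_*^{1/2+1/q}$ and $K\ge1$, we also have $\sqrt{K/n}\le(K/M_*)^\kappa$. If $K>M_*$, the result follows because $\hat\mu(g)$ and $\mu$ are bounded. Assume $K\le M_*$.

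By \eqref{means} and Lemma \ref{noise}, it suffices to prove that, for every $g$ with $T(g)\le3K$, the function $\Delta=g-g^*$ satisfies
\begin{equation}\label{goal}
\Big|\int y\Delta\,d\nu_\theta\Big|\le C(K/M_*)^\kappa\log^2n .
\end{equation}

\noindent{\it (1) Few local contributions are large.}
Let $j_0$ and $j_1$ be the smallest levels with $M_{j_0}\ge K$ and $M_{j_1}\ge M_*$. For large $n$, we have $M_{j_1}\le n/\log^2n$. Let $j_0\le j\le j_1$.

By Lemma \ref{noise}, at most $N_j(g)+\ell(g)\le3K$ cubes of $\cD_j$ have $|\e\hat a_I(g)|>3\lambda_j/2$. Combining this with \eqref{star}, at most $4K$ cubes have $w|a_I(\Delta)|>2\lambda_j$.

Apply Lemma \ref{key} to $\cG'=\cG-\cG$, with code length $\ell(g)+\ell(g')$ for $g-g'$ and with $L=\lceil q/(2\zeta)\rceil$. Take
\[
t_j=\frac{2\lambda_jM_j^{1+1/q}}{c_1w}\asymp\frac{M_j^{1/2+1/q}\log n}{\sqrt n}.
\]
This value is admissible for large $n$, because $M_j\ge n^\zeta$ implies $M_j^{-L/q}\le n^{-1/2}$. Also, $j+W(\theta)\le n^\zeta\le K$ once $n\ge n_1(\theta)$. Therefore
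\[
E_j=\{k\in\cK_j:|b_{jk}(\Delta)|>t_j/M_j\}
\]
has at most $CK$ elements.

\medskip
\noindent{\it (2) Refinement of the exceptional terms.}
Set $\pi_{j_0k}=1$ for all $k\in\cK_{j_0}$, and define recursively
\[
\pi_{j+1,l}=\sum_{k\in E_j}\pi_{jk}\tau_{l-2k}.
\]
Then $0\le\pi_{jk}\le1$. At each level, at most $CK$ of these weights are nonzero. At level $j_0$ this holds because $M_{j_0}\le2^dK$, and at later levels because $|E_j|\le CK$. Repeated use of \eqref{refine} gives, on $[0,1]^d$,
\[
1=\sum_{j=j_0}^{j_1}\sum_{k\notin E_j}\pi_{jk}B_{jk}+\sum_{k\in E_{j_1}}\pi_{j_1k}B_{j_1k}.
\]
Integrate this identity against $y\Delta\,d\nu_\theta$. Use $|b_{jk}(\Delta)|\le t_j/M_j$ in the first sum and $|b_{j_1k}(\Delta)|\le C/M_{j_1}$ in the second. We obtain
\[
\Big|\int y\Delta\,d\nu_\theta\Big|\le\frac{CK\log n}{\sqrt n}\sum_{j=j_0}^{j_1}M_j^{1/q-1/2}+\frac{CK}{M_*}.
\]
The sum has $O(\log n)$ terms. Each is at most $CM_*^{1/q-1/2}$ if $q\le2$, and at most $K^{1/q-1/2}$ if $q>2$. Substituting $\sqrt n=M_*^{1/2+1/q}$ gives \eqref{goal}. \qed

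\subsection*{Proof of Corollary \ref{rate}}

The net with $2^{-k}\asymp n^{-1/(2+p)}$ shows that $\sup_{\rho\in\cR_i}K_n(\rho)=O(n^{p/(2+p)})$. Apply Theorem \ref{upper}(b) with $\zeta=p/(2+p)$, and note that
\[
\kappa\Big(\frac q{2+q}-\frac p{2+p}\Big)=a(p,q).
\]
The exceptional event contributes $O(1/n)$ to the risk, since $\hat\mu$ is bounded. \qed

\section*{Appendix 5: Proof of Theorem 3}

\subsection*{Preparations}

Fix a coefficient array representing $\theta$. Let $\theta_j$ be the sum of the levels up to $j$ in \eqref{tilt}, so that $\|\theta-\theta_j\|_\infty\le CM_j^{-1/q}$. On a dyadic cube of volume $v$, the function $\theta_j$ is a Lipschitz function of $O(vM_j+j+1)$ coefficients. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on $[0,1]^d$.

The observed-data distribution is proportional to the measure with density $e^{\theta(\bx)y}$ on $\{D=1\}$ and density
\[
\rho(\bx,0)+\rho(\bx,1)e^{\theta(\bx)}=:1+e^{\theta(\bx)}+f(\bx)
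\]
on $\{D=0\}$. In this notation,
\begin{equation}\label{mu}
\mu=\frac{\int\{1+\rho(\bx,1)\}e^{\theta}\,d\bx}{2\int(1+e^\theta)\,d\bx+\int f\,d\bx}.
\end{equation}

Consider a Poisson process whose intensity is $2n$ times this measure. With probability tending to one it has at least $n$ points, and given their number these are independent observations. Only the nonrespondents' part of the process depends on $\rho$, and it does so only through $f$. Denote its law by $P_f$. The Hellinger formula for Poisson processes gives, for $|f|,|f'|\le1/2$,
\begin{equation}\label{hell}
\mathrm{TV}(P_f,P_{f'})^2\le Cn\|f-f'\|_2^2 ,
\end{equation}
where TV is the total variation distance.

We shall construct two priors for $\rho$. The corresponding mixtures of $P_f$ will be at distance $o(1)$, and the values of $\mu$ under the two priors will be separated by a quantity of larger order than $n^{-a}$. An estimator with maximal risk $O(n^{-a})$ along a subsequence would yield a consistent test between the priors, which is impossible.

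Let $\cR_n$ be the union of the supports of these priors over all coefficient arrays. We shall check that $\cR_n$ lies within distance $n^{-c}$ of the constant function $1$, and that $\sup_nH(\epsilon,\cR_n)=O(\epsilon^{-p})$. Then $\cR=\bigcup_{n\ge n_0}\cR_n$ also has entropy $O(\epsilon^{-p})$. Indeed, all but polynomially many (in $1/\epsilon$) of the $\cR_n$ lie in a single ball of radius $\epsilon$.

\subsection*{The case $q>2$}

Take $0<\delta<p/2$, a level $J$ with $M=M_J\asymp n^{\delta}$, and $v=M^{1/q}n^{-1/2}/\log n$. Compare $\rho=1$ with
\[
\rho(\bx,y)=1+v\{ye^{-\theta_J(\bx)}-(1-y)\}.
\]
The latter has $f=v(e^{\theta-\theta_J}-1)=O(n^{-1/2}/\log n)$. By \eqref{hell} the two laws are at distance $o(1)$. By \eqref{mu} the two means differ by at least $cv$.

To cover $\cR_n$ at scale $\epsilon\ge n^{-1/2}$, replace $\theta_J$ by $\theta_j$ for the smallest $j\le J$ with $vM_j^{-1/q}\le\epsilon/C$, taking $j=J$ if there is none. This leaves
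\[
O\{1+M(\sqrt n\,\epsilon)^{-q}\}=O(\epsilon^{-2\delta})
\]
coefficients. For $\epsilon<n^{-1/2}$, keep all $O(M)=O(\epsilon^{-2\delta})$ coefficients. Rounding them gives
\[
H(\epsilon,\cR_n)=O\{\epsilon^{-2\delta}\log(1/\epsilon)\}=O(\epsilon^{-p}).
\]
For $\delta$ close enough to $p/2$, we have $n^av\to\infty$.

\subsection*{The case $q\le2$}

Choose exponents with
\[
0<\delta_1<\frac p{2+p},\qquad\frac q{2+q}<\delta_2<\frac q2,\qquad\delta_2-\delta_1<a .
\]
Put $\delta_3=\delta_2(1/2+1/q)-1/2>0$. Take levels $J<J'$ with $M=M_J\asymp n^{\delta_2}$ and $M_{J'}\asymp n^{q/2}$. Let $S$ be a dyadic cube consisting of $K\asymp n^{\delta_1}$ cubes of $\cD_J$. Its volume $v=K/M$ satisfies $n^av\to\infty$.

With $c_0=e^{-\bar\sigma}/4$, the two priors have the form
\begin{align*}
\rho^+(\bx,y)&=1+(1-y)F^+(\bx),\\
\rho^-(\bx,y)&=1+(1-y)F^-(\bx)+c_01_S(\bx)\{ye^{-\theta_J(\bx)}-(1-y)\},
\end{align*}
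where $F^+$ and $F^-$ are random functions supported on $S$. These give $f=F^+$ and $f=u+F^-$ respectively, where
\[
u=c_01_S(e^{\theta-\theta_J}-1).
\]
We shall choose $F^\pm$ to be sparse and to conceal $u$.

Let $\bar u=c_01_S(e^{\theta_{J'}-\theta_J}-1)$. Then $n\|u-\bar u\|_2^2\le CnvM_{J'}^{-2/q}\le Cv\to0$. By \eqref{hell}, we may replace $u$ by $\bar u$ when comparing the two mixtures.

\medskip
\noindent{\it (1) A sparse unbiased version of $\bar u$.}
Fix a cube $I\in\cD_J$ contained in $S$. Draw $j$ uniformly from $\{J+1,\ldots,J'\}$, and then draw $I'$ uniformly from the $M_j/M$ cubes of $\cD_j$ in $I$. Put
\[
U=c_0(J'-J)(M_j/M)\,1_{I'}\,(e^{\theta_j-\theta_J}-e^{\theta_{j-1}-\theta_J}).
\]
Telescoping gives $\e U=\bar u1_I$. Since $q\le2$,
\[
\|U\|_2\le C(\log n)M_j^{1/2-1/q}/M\le C(\log n)M^{-1/2-1/q}\le C(\log n)\,n^{-1/2-\delta_3}.
\]
Also,
\[
\|U\|_\infty\le C(\log n)M_j^{1-1/q}/M\le n^{-c}.
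\]
The last bound is clear for $q\le1$. For $1<q\le2$, it follows from $M_{J'}^{1-1/q}\asymp n^{(q-1)/2}$ and $(q-1)/2\le q/(2+q)<\delta_2$.

\medskip
\noindent{\it (2) Moment matching.}
Fix an integer $L\ge2/\delta_3$. Let $z_1,\ldots,z_L$ solve the Vandermonde system
\[
\sum_{i=1}^Lz_i\,i^l=1(l=1),\qquad l=1,\ldots,L.
\]
Let $N_i^\pm$ be independent Poisson variables with means $\max(\pm z_i,0)$. With independent copies $U_{is}$ of $U$, define
\[
F_I^\pm=\sum_{i=1}^L\ \sum_{s=1}^{N_i^\pm}i\,U_{is}.
\]
These are compound Poisson vectors in a finite-dimensional space of functions. The $l$th cumulant tensor of $F_I^\pm$ is $\sum_i\max(\pm z_i,0)\,i^l\,\e U^{\otimes l}$. Hence $F_I^+$ and $\bar u1_I+F_I^-$ have the same cumulants, and so the same moments, up to order $L$.

Now condition each $F_I^\pm$ on having at most $\log n$ summands. The discarded event has probability $O(n^{-A})$ for every $A$. Let $F^\pm$ be the sum over the $K$ cubes $I\subset S$ of independent variables constructed in this way.

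Then $\|F^\pm\|_\infty\to0$ uniformly, so $\rho^\pm$ take values in $[1/2,2]$ for large $n$. Moreover, $\int f\,d\bx=o(v)$ under both priors. The numerator in \eqref{mu} is larger under $\rho^-$ than under $\rho^+$ by $c_0\int_Se^{\theta-\theta_J}d\bx\ge cv$. The means are therefore separated by $cv$.

\medskip
\noindent{\it (3) Distance between the mixtures.}
Both mixtures are products over the cubes of $\cD_J$, so we may consider one cube $I\subset S$ at a time. Let $\mathcal L_f=dP_f/dP_0$ on $I$. For Poisson processes,
\[
\int\mathcal L_f\mathcal L_{f'}\,dP_0=\exp\langle f,f'\rangle_*,\qquad
\langle f,f'\rangle_*=2n\int_I\frac{ff'}{1+e^\theta}\,d\bx .
\]
Put $f^+=F_I^+$ and $f^-=\bar u1_I+F_I^-$. Expanding the exponential gives
\[
\|\e\mathcal L_{f^+}-\e\mathcal L_{f^-}\|^2_{L^2(P_0)}
=\sum_{l\ge0}\frac1{l!}\big\|\e(f^+)^{\otimes l}-\e(f^-)^{\otimes l}\big\|_*^2 .
\]
Before conditioning, the terms with $l\le L$ vanish. After conditioning they are $O(n^{-A})$ for every $A$, because $\|U\|_*\le1$ and the number of summands has bounded moments.

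For $l>L$, we use $\|f^\pm\|_*\le C(\log n)^2n^{-\delta_3}\le n^{-\delta_3/2}$. These terms sum to $O(n^{-\delta_3(L+1)})=O(n^{-2})$. The total variation distance on $I$ is thus $O(1/n)$. Summing over the $K=o(n)$ cubes gives $o(1)$.

\medskip
\noindent{\it (4) Entropy.}
All members of $\cR_n$ are bounded and equal $1$ outside $S$, so they lie within $C\sqrt v$ of the constant $1$. Put
\[
\epsilon_n=\sqrt{K/n},\qquad p'=\frac{2\delta_1}{1-\delta_1}<p .
\]
Then $K\asymp\epsilon_n^{-p'}$. For large $n$, we have $\|F^\pm\|_2\le\epsilon_n$ and $\sqrt v\,M^{-1/q}\le\epsilon_n$. Let $C_2$ be a sufficiently large constant.

Suppose first that $\epsilon\le C_2\epsilon_n$. A member of $\cR_n$ is specified by the $O(K)$ coefficients of $\theta_J$ on $S$ and by at most $K\log n$ summands. Each summand is specified by a multiplier $i\le L$, a cube of level at most $J'$, and $O(\log n)$ coefficients. The dependence on the coefficients is Lipschitz, with a constant polynomial in $n$. Hence
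\[
H(\epsilon,\cR_n)\le CK(\log n)^2\log(n/\epsilon)\le C\epsilon^{-p'}\log^3(1/\epsilon).
\]

Suppose next that $\epsilon>C_2\epsilon_n$. Drop $F^\pm$, and replace $\theta_J$ by $\theta_j$ for the smallest $j$ with $\sqrt v\,M_j^{-1/q}\le\epsilon/C_2$. This level satisfies $j\le J$, and the approximation error is at most $\epsilon/4$. Moreover, $j=O\{\log(1/\epsilon)\}$ and, since $q>p'$,
\[
vM_j\le1+CK(\epsilon_n/\epsilon)^q\le C\epsilon^{-p'}.
\]
Rounding the remaining coefficients gives $H(\epsilon,\cR_n)\le C\epsilon^{-p'}\log(1/\epsilon)$.

In both ranges the bound is $O(\epsilon^{-p})$, uniformly in $n$. This completes the proof of Theorem \ref{lower}. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{Journal of Econometrics} 199, 213--220.

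Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. \emph{Biometrika} 95, 555--571.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. \emph{Econometrica} 82, 785--809.

Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for the logistic propensity score model under nonignorable missing data. arXiv:2604.21110.

Chui, C. K. (1992). \emph{An Introduction to Wavelets}. Academic Press.

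Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Annals of Statistics} 29, 1--65.

D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.

Escanciano, J. C., Jacho-Ch\'avez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7, 561--589.

Hunt, B. R. and Kaloshin, V. Y. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12, 1263--1275.

Janzing, D. and Sch\"olkopf, B. (2010). Causal inference using the algorithmic Markov condition. \emph{IEEE Transactions on Information Theory} 56, 5168--5194.

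Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{American Mathematical Society Translations, Series 2} 17, 277--364.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. \emph{Biometrics} 79, 3215--3226.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B} 85, 913--935.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. \emph{Statistica Sinica} 32, 271--292. arXiv:1908.01260.

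Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association} 111, 1673--1683.

Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{Journal of the Royal Statistical Society, Series B} 70, 371--388.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. \emph{Annals of Statistics} 49, 2991--3014.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e 5. \'Ecole Polytechnique.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. \emph{Biometrika} 103, 175--187.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica} 24, 1097--1116.

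\endgroup
\end{document}
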